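\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\mathrm d}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\sep}{\mathrm{sep}}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}
\title{Anything Goes: Disclosure and Welfare\\ under Shared Response Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Khachatryan and Lukyanov show that sharing an incumbent's response costs across two markets can move optimal disclosure from no publication to full publication. We determine how far this effect extends, keeping their linear demand, quadratic investment costs, and uniform setup costs. Welfare is linear in the publication probability until imitation begins. Apart from this and continuity, shared costs leave its shape unrestricted in the limit of many markets. For large $n$, an economy with $n$ markets comes within $O(1/n)$ of any $1$-Lipschitz curve with such an initial segment. The matched separable economy can induce arbitrarily similar imitation and favor either full or no publication. The rate $1/n$ is optimal among economies that satisfy the original equilibrium conditions and in which the entrant prefers the largest markets at each scale. With just two markets and free instruments, the shared-cost optimum can be no publication, partial publication, full publication, or a capability audit. Each occurs together with either separable optimum on an open set of primitives. The examples use nearly equal markets and weak responses, and their disclosure effects are small relative to total surplus.
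\end{abstract}

\section{Introduction}
\label{sec:introduction}

An authority that publishes an incumbent's past conduct changes both what entrants know and what the incumbent does to impress them. \citet{kl2025} show that the balance can turn on whether the incumbent's responses in different markets draw on a common resource. With uniform setup costs and separable responses, the authority should publish always or never. With shared responses, it may want to publish always where the separable economy would publish never. Is such a switch between the two extremes all that a shared resource can do?

We answer this question in their model, allowing any finite number of markets. An incumbent privately knows its cost of responding to entry. Its action in an early market is published with probability $\tau$. A later rival then chooses which markets to enter, and the incumbent invests in those markets before Cournot competition. Once $\tau$ passes a threshold, the less capable type begins to imitate the more capable one. We call equilibrium total surplus, as a function of $\tau$ and measured from its value at zero, the \emph{welfare curve}. Setup costs are uniform throughout, and every economy we consider has a unique equilibrium outcome.

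The main result concerns the possible shapes of this curve. It must be continuous, and linear up to the imitation threshold. Under shared costs, every function with these two properties is a uniform limit of welfare curves as the number of markets grows. More precisely, fix the prior, the threshold, and the discount factor. For large $n$, any such function with Lipschitz constant one lies within $C/n$ of the curve of an $n$-market economy. Consequently, optimal publication can approximate any continuous, strictly decreasing function of its cost. In each of these economies, expected entry scope is the same under every policy.

The second result is a matching lower bound. Suppose that the entrant's best portfolio of each size consists of the largest markets, as it does in our examples and whenever local investment costs are sufficiently convex. Under the maintained equilibrium conditions, the welfare curve then has at most $2n$ pieces, each convex or concave. The rate $1/n$ therefore cannot be improved in this class, and the greatest possible number of peaks is of order $n$.

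The construction also isolates a mechanism. In the original reversal, shared costs raise the return to reputation and so induce more productive imitation. In our main result, the two technologies have the same early and single-market payoffs, and their imitation probabilities are arbitrarily close at every $\tau$. The difference lies in how later entry is allocated. Shared costs can lead the entrant to treat two markets as a bundle. At the belief where the bundle forms, later surplus has a convex kink. Market sizes determine where the kinks lie, and many kinks added to a concave quadratic can trace any smooth function.

The last result returns to two markets. \citet{kl2025} list the candidates for an interior optimum and leave room for an audit to be useful, but exhibit neither. They also leave open whether their reversal can run in the opposite direction. We show that all three occur when both instruments are free. In fact, each of the four kinds of shared-cost optimum coexists with each of the two separable optima on an open set of primitives.

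These results concern policy rankings. The examples have nearly equal markets and weak responses, and disclosure moves only a small fraction of total surplus.

\subsection{Related literature}

The model, the matched comparison, the reputation equilibrium, and the solution of the separable case are due to \citet{kl2025}. They also show that the welfare curve has constant curvature sign within an entry region, a fact our lower bound uses, and they describe entry choices with finitely many markets. Our construction borrows their device of perturbing symmetric markets. The underlying account of reputation goes back to \citet{kw1982} and \citet{mr1982}. \citet{dk2026} add exogenous public signals to the chain-store game and show that Blackwell's order does not generally rank deterrence. \citet{hk2000} study cost disclosure to a Cournot entrant, with welfare comparisons that can favor either full or no disclosure.

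The form of our question comes from \citet{s1973}, \citet{m1974}, and \citet{d1974}, who ask what restrictions a model places on aggregate excess demand. For the value of public information, \citet{gr2014} find that welfare effects can go in any direction when asset markets are incomplete. \citet{uy2015} sort symmetric quadratic-Gaussian games into eight classes by the welfare effects of information. We prescribe an entire equilibrium welfare curve within one parametric entry model and determine the order of the number of markets needed.

Several tools are standard. Expressing the value of information through the curvature of a function of beliefs follows \citet{kg2011}. Averaging nonmonotone marginal returns is ironing in the sense of \citet{my1981}. Differences of convex functions are studied by \citet{h1959}, and approximation by functions with freely placed knots is surveyed by \citet{dv1998}. The new step is to obtain the required knots and weights from Cournot primitives while preserving the equilibrium conditions under both technologies.

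Section \ref{sec:model} sets out the model. Sections \ref{sec:entry} and \ref{sec:reputation} extend its solution to $n$ markets. Section \ref{sec:welfare} contains the results, and Section \ref{sec:limits} discusses their scope. The appendices construct the examples.

\section{The model}
\label{sec:model}

The incumbent privately knows its type $\theta\in\{H,L\}$, which is $H$ with probability $\mu\in(0,1)$. It faces one rival in an early market and another in later markets. Later profit and surplus are discounted by $\delta\in(0,1]$. The solution concept is perfect Bayesian equilibrium.

\subsection{The later markets}

There are $n\geq2$ later markets. Market $i$ has inverse demand $c_0+A_i-q_{Ii}-q_{Ei}$, where $A_1>\dots>A_n>0$ and $c_0>0$ is both firms' base marginal cost. The entrant privately draws a per-market setup cost $z$, uniform on $[0,Z]$ and independent of everything else. It enters a set $S$ of markets and pays $|S|z$.

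The incumbent then chooses an observable cost reduction $x_i\in[0,c_0]$ in each entered market, and the firms compete in quantities. Other markets remain monopolies without investment. The two \emph{matched technologies} have investment costs
\begin{equation}
 C^{\sh}_\theta=\frac\chi2\sum_{i\in S}x_i^2+\frac{\gamma_\theta}2\Bigl(\sum_{i\in S}x_i\Bigr)^2,
 \qquad
 C^{\sep}_\theta=\frac{\chi+\gamma_\theta}2\sum_{i\in S}x_i^2,
\end{equation}
with $\chi>8/9$ and $0<\gamma_H<\gamma_L$. We write
\begin{equation}
 d=\chi-\frac89,\qquad u=\frac4{9d},\qquad r_\theta=\frac{\gamma_\theta}d.
 \label{eq:normalization}
\end{equation}

\subsection{The early market and the policy instruments}

The early market has demand parameter $A_P$ and already contains a rival with marginal cost $c_0$. Before Cournot competition there, the incumbent may \emph{respond} by lowering its marginal cost by a fixed amount $y\in(0,\min\{A_P,c_0\})$, at cost $(\chi+\gamma_\theta)y^2/2$.

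The policy $(\alpha,\tau)\in[0,1]^2$ is fixed in advance. With probability $\alpha$, an audit publicly reveals the type before the early action. Otherwise, an independent lottery publishes the action with probability $\tau$. The later entrant learns nothing else about the early market. The authority maximizes total surplus less $a\alpha+(1-\alpha)c\tau$, where $a,c\geq0$.

An \emph{economy} is a list $(A_1,\dots,A_n,A_P,y,c_0,\chi,\gamma_H,\gamma_L,Z,\mu,\delta)$, which we evaluate under each technology. The symbol $\|\cdot\|$ denotes the supremum norm on $[0,1]$, and $t_+=\max\{t,0\}$.

\section{Responses and entry with many markets}
\label{sec:entry}

\subsection{Operating payoffs}

For $x_i<A_i$, Cournot competition gives the incumbent $(A_i+2x_i)^2/9$, its rival $(A_i-x_i)^2/9$, and consumers $(2A_i+x_i)^2/18$. The first-order conditions for investment yield
\begin{equation}
 x^{\sh}_{\theta i}(S)=u\Bigl(A_i-\frac{r_\theta\sum_{j\in S}A_j}{1+|S|r_\theta}\Bigr),
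 \qquad
 x^{\sep}_{\theta i}(S)=\frac{uA_i}{1+r_\theta}.
 \label{eq:response}
\end{equation}
The incumbent's objective is strictly concave on the whole feasible set, including investments that exclude the entrant. This is shown market by market in \citet[Lemma 1]{kl2025}, so it holds for any $n$. An interior candidate \eqref{eq:response} is therefore the unique optimum.

At such an optimum, the first-order conditions imply that investment cost equals $\sum_{i\in S}(2A_ix_{\theta i}+4x_{\theta i}^2)/9$ under either technology. The entrant's operating profit, the incumbent's loss relative to monopoly, and the surplus gain before setup costs are thus
\begin{equation}
 \begin{gathered}
 B_\theta(S)=\sum_{i\in S}\frac{(A_i-x_{\theta i})^2}9,\qquad
 \ell_\theta(S)=\sum_{i\in S}\Bigl(\frac{5A_i^2}{36}-\frac{2A_ix_{\theta i}}9\Bigr),\\
 \omega_\theta(S)=\sum_{i\in S}\Bigl(\frac{5A_i^2}{72}+\frac{2A_ix_{\theta i}}9+\frac{x_{\theta i}^2}6\Bigr).
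 \end{gathered}
 \label{eq:payoffs}
\end{equation}
Write $B_{\theta k}$, $\ell_{\theta k}$, and $\omega_{\theta k}$ for their values at $S_k=\{1,\dots,k\}$. They vanish at $k=0$. For a belief $p$ that the type is $H$, put
\begin{equation}
 \begin{gathered}
 T_k=B_{Lk}-B_{Hk},\qquad V_k(p)=B_{Lk}-pT_k,\qquad a_k(p)=V_k(p)-V_{k-1}(p),\\
 o_k(p)=p(\omega_{Hk}-\omega_{H,k-1})+(1-p)(\omega_{Lk}-\omega_{L,k-1}).
 \end{gathered}
\end{equation}
The affine functions $a_k$ and $o_k$ are the private and social returns to the $k$th market.

\begin{assumption}
\label{ass:entry}
For both types:
\begin{enumerate}[label=(\alph*)]
\item The candidates \eqref{eq:response} satisfy $0<x_{\theta i}(S)<\min\{A_i,c_0\}$ for all $S$ and $i\in S$.
\item For each $k$, the set $S_k$ uniquely maximizes $B_\theta$ among sets of size $k$.
\item $0<\ell_{\theta1}<\dots<\ell_{\theta n}$, $0<T_1<\dots<T_n$, and $0<a_k(p)<Z$ for all $k$ and $p$.
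\end{enumerate}
\end{assumption}

Given (a), part (b) is automatic when $n=2$ and under separable costs, because single-market profit is proportional to $A_i^2$. It is also automatic under shared costs when $\chi\geq4/3$. In that case $u\leq1$ and
\[
 A_i-x_{\theta i}=(1-u)A_i+\frac{ur_\theta\sum_{j\in S}A_j}{1+|S|r_\theta},
\]
so replacing a market by a larger one raises every term of $B_\theta(S)$.

\subsection{The entrant's cutoffs}

By (b), the entrant picks a scale $k$ to maximize $V_k(p)-kz$. Ties have probability zero, and we resolve them upward. Let $\Lambda_\theta(p)$ be the incumbent's expected loss and $W(p)$ the expected later surplus gain, net of setup costs.

\begin{lemma}
\label{lem:cutoffs}
Under Assumption \ref{ass:entry}, the entrant serves at least $k$ markets if and only if $z$ is at most
\[
 z_k(p)=\min_{i<k}\,\max_{j\geq k}\frac{V_j(p)-V_i(p)}{j-i}.
\]
Each $z_k$ is continuous, strictly decreasing, and lies in $(0,Z)$. Moreover, $\sum_kz_k=V_n$ and
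\begin{equation}
 \Lambda_\theta=\frac1Z\sum_{k=1}^n(\ell_{\theta k}-\ell_{\theta,k-1})z_k,
 \qquad
 W=\frac1Z\sum_{k=1}^n\Bigl(o_kz_k-\frac{z_k^2}2\Bigr).
 \label{eq:LW}
\end{equation}
\end{lemma}

\begin{proof}
The largest maximizer is at least $k$ exactly when every $i<k$ is weakly worse than some $j\geq k$. This gives the cutoff. Each ratio is an average of some of the $a_l$, so it lies in $(0,Z)$ and is strictly decreasing in $p$. The function $z\mapsto\max_k(V_k-kz)$ falls from $V_n$ to $0$ on $[0,Z]$, and its slope is minus the chosen scale. Hence $\sum_kz_k=V_n$. Integrating each increment over $z\in[0,z_k]$ gives \eqref{eq:LW}.
\end{proof}

Expected scope is $V_n(p)/Z$, which is affine in $p$. As in the two-market model, no policy changes its unconditional mean.

\section{Reputation and the welfare curve}
\label{sec:reputation}

The early response changes the incumbent's current profit by $g_\theta$ and current total surplus by $h_\theta$, where
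\begin{equation}
 g_\theta=\frac{4A_Py}9-\frac{d+\gamma_\theta}2y^2,\qquad h_\theta=g_\theta+\frac{y^2}6.
 \label{eq:early}
\end{equation}
Let $\kappa=-g_L$ and $D(p)=\Lambda_L(0)-\Lambda_L(p)$. By Lemma \ref{lem:cutoffs}, $D$ is continuous and strictly increasing.

\begin{assumption}
\label{ass:reputation}
$\delta D(\mu)<\kappa<\delta D(1)$ and $g_H>\delta[\Lambda_H(0)-\Lambda_H(1)]$.
\end{assumption}

We call an economy \emph{regular} under a technology if Assumptions \ref{ass:entry} and \ref{ass:reputation} hold. For $n=2$, these are exactly the conditions maintained in Theorem 1 of \citet{kl2025}. Their equilibrium argument carries over unchanged.

\begin{lemma}
\label{lem:equilibrium}
In a regular economy, let $\tau_0=\kappa/[\delta D(1)]$. Without an audit, the equilibrium outcome is unique up to entry ties. Type $H$ responds, and type $L$ responds with a probability $\rho(\tau)<1$. Put $w=\mu+(1-\mu)\rho$. Then $w=\mu$ for $\tau\leq\tau_0$, and $\tau\delta D(\mu/w)=\kappa$ for $\tau\geq\tau_0$.
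\end{lemma}

\begin{proof}
The bound on $g_H$ makes responding strictly optimal for $H$ under any beliefs. If $L$ always responded, its reputational gain would be at most $\delta D(\mu)<\kappa$, so $\rho<1$. The posteriors after a published response, a published nonresponse, and no record are then $\mu/w$, $0$, and $\mu$. The low type's gain from responding is $\tau\delta D(\mu/w)-\kappa$. It is negative if $\tau=0$. Otherwise it is continuous and strictly decreasing in $w$, negative at $w=1$, and positive at $w=\mu$ exactly when $\tau>\tau_0$.
\end{proof}

The welfare curve is the gross gain over no disclosure:
\begin{equation}
 \Phi(\tau)=(w-\mu)h_L+\delta\tau\bigl[(1-w)W(0)+wW(\mu/w)-W(\mu)\bigr].
 \label{eq:Phi}
\end{equation}
Adding an affine function to $W$ leaves $\Phi$ unchanged. After an audit only $H$ responds, so the gross gain from an audit is
\begin{equation}
 A_F=\delta[(1-\mu)W(0)+\mu W(1)-W(\mu)].
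\end{equation}
Thus $\Phi(\tau)=\tau A_F$ on $[0,\tau_0]$. The authority maximizes $\alpha(A_F-a)+(1-\alpha)[\Phi(\tau)-c\tau]$, so the curve determines the whole policy problem.

Two further properties will be useful. First, regularity amounts to finitely many strict inequalities. The functions $W$ and $D$, and hence $w$ and $\Phi$, are jointly continuous in their arguments and the primitives. Strict comparisons therefore persist on open sets. Second, multiplying $A_i$, $A_P$, $y$, and $c_0$ by $s>0$, and $Z$ by $s^2$, multiplies every payoff by $s^2$. This \emph{change of units} preserves regularity and $\rho$.

\section{The possible effects of disclosure}
\label{sec:welfare}

\subsection{The benchmark without skipped scales}

We first record the separable benchmark of \citet[Proposition 3]{kl2025} in the form we need.

\begin{proposition}
\label{prop:benchmark}
Suppose a regular economy has $a_1(p)>\dots>a_n(p)$ for all $p$. Then $W$ is a polynomial of degree at most two. Denote its coefficient on $p^2$ by $-\eta$. The welfare curve is affine on $[\tau_0,1]$, and
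\begin{equation}
 A_F=-\delta\eta\mu(1-\mu),\qquad
 \Phi(1)=\mu\Bigl[\frac{1-\tau_0}{\tau_0}h_L-\delta\eta(\tau_0-\mu)\Bigr].
 \label{eq:benchmark}
\end{equation}
If $\eta>0$, no audit is used. Full publication is then uniquely optimal when $\Phi(1)>c$, and no publication when $\Phi(1)<c$. Every regular separable economy satisfies the hypothesis with $\eta>0$.
\end{proposition}

\begin{proof}
Here $z_k=a_k$, so \eqref{eq:LW} makes $W$ quadratic and $D$ linear. For $\tau\geq\tau_0$, we get $w=\mu\tau/\tau_0$ and $\Phi(\tau)=\mu h_L(\tau/\tau_0-1)-\delta\eta\mu(\tau_0-\mu\tau)$. If $\eta>0$, then $A_F<0$ and the first segment of $\Phi$ slopes down, leaving only $\tau=0$ and $\tau=1$ as candidates. Under separable costs, $a_k(p)$ is a common positive multiple of $A_k^2$. Type $H$ invests more in each market, so $o_k'>0>a_k'$ and $Z\eta=\sum_k[(a_k')^2/2-o_k'a_k']>0$.
\end{proof}

\subsection{What the number of markets rules out}

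With shared costs, the entrant may skip some scales, and the skipped scales can change with its belief. The next result limits how often this happens.

\begin{proposition}
\label{prop:pieces}
In a regular $n$-market economy, at most $2n-1$ points divide $[0,1]$ into intervals on each of which $\Phi$ is convex or concave.
\end{proposition}

\begin{proof}
The set of $(p,z)\in[0,1]\times(0,Z)$ at which scale $k$ is uniquely optimal is defined by linear inequalities, so it is convex. Its projection is the set of beliefs at which $k$ is chosen with positive probability, which is therefore an interval. Scales $0$ and $n$ are chosen with positive probability at every belief, because $0<a_k<Z$. The other scales contribute at most $2(n-1)$ interval endpoints.

Between consecutive endpoints, the set of scales in use is constant. If $i<j$ are consecutive scales in use, then $z_k=(V_j-V_i)/(j-i)$ for $i<k\leq j$. On such a region, \eqref{eq:LW} gives $W(p)=b_0+b_1p+b_2p^2$ and $D(p)=v_0+v_1p$ with $v_1>0$.

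On $[\tau_0,1]$, the posterior $p=\mu/w$ is strictly decreasing in $\tau$, so it meets each endpoint at most once. Within a region we follow \citet[Appendix A.3]{kl2025}. Indifference gives $\tau p=l(\tau)$, where $l(\tau)=(\kappa/\delta-v_0\tau)/v_1>0$. Since $w=\mu\tau/l(\tau)$, $wp=\mu$, and $\tau wp^2=\mu l(\tau)$, the curve differs by an affine function from
\[
 \frac{\mu\tau\,\bigl[h_L+\delta\tau(b_0-W(0))\bigr]}{l(\tau)}.
\]
If $v_0=0$, this is a quadratic. Otherwise it is an affine function plus a constant multiple of $1/l$. In both cases it is convex or concave. Adding the point $\tau_0$, below which $\Phi$ is linear, completes the count.
\end{proof}

\subsection{Shared costs can approximate any welfare curve}

Fix $0<\mu<\bar\tau<1$ and $\delta\in(0,1]$. Let $\mathcal F$ be the set of $1$-Lipschitz functions $f:[0,1]\to\mathbb R$ with $f(\tau)=\tau f(\bar\tau)/\bar\tau$ on $[0,\bar\tau]$.

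\begin{theorem}
\label{thm:main}
There are constants $C$ and $n_0$, depending only on $(\mu,\bar\tau,\delta)$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Let $n\geq n_0$, $f\in\mathcal F$, and $\epsilon_0>0$. There is an $n$-market economy, regular under both technologies, with prior $\mu$, discount factor $\delta$, shared-cost threshold $\tau_0=\bar\tau$, $\chi>4/3$, and $h_L>0$, such that
\[
 \|\Phi_{\sh}-f\|<\frac Cn,\qquad \|\rho_{\sh}-\rho_{\sep}\|<\epsilon_0.
\]
It can be chosen with $\Phi_{\sep}(1)<0$, or alternatively with $\Phi_{\sep}(1)>n/C$. Regularity and these inequalities persist in an open neighborhood of the economy.
\item For every $n\geq2$, there is an $f\in\mathcal F$ such that every $n$-market economy that is regular under shared costs has
\[
 \|\Phi_{\sh}-f\|\geq\frac{1-\bar\tau}{12n},
\]
whatever its prior, discount factor, and threshold.
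\end{enumerate}
\end{theorem}

\begin{proof}
Appendix \ref{app:construction} proves (i) in three steps. With weak responses and nearly equal markets, $W$ is close to a concave quadratic plus one convex kink for each pair of markets that can form a bundle. The size difference within a pair places its kink at any chosen belief. Next, kink weights are of first order in the difference between types, whereas the quadratic term is of second order. Choosing that difference balances the two, and placing the kinks then matches any function with bounded second derivative to order $n^{-2}$. Finally, we invert \eqref{eq:Phi} for a smoothed version of $f$. Throughout, we impose $r_Hr_L=1/n$, which equates the limiting returns to reputation under the two technologies.

For (ii), let $\beta=(1-\bar\tau)/(6n)$. Let $f$ vanish on $[0,\bar\tau]$ and then alternate between slopes $1$ and $-1$ on consecutive steps of length $\beta$. Group the steps into $2n$ blocks of three. By Proposition \ref{prop:pieces}, $\Phi_{\sh}$ is convex or concave on at least one block. If $\|\Phi_{\sh}-f\|<\beta/2$, its three increments across that block strictly alternate in sign. But the increments of a convex or concave function over equal steps are monotone. Hence $\|\Phi_{\sh}-f\|\geq\beta/2$.
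\end{proof}

The kink arises because the entrant and the authority value a weaker response in opposite ways. A bundle forms when the smaller market of a pair becomes privately as valuable as the larger one, thanks to the investment it diverts from markets already entered. That diversion lowers surplus, so the larger market still has the higher social return. Bundling raises the cutoff for the larger market and lowers the cutoff for the smaller one by the same amount. It shifts entry toward the socially better market without changing expected scope. Separable costs never produce a bundle.

\begin{corollary}
\label{cor:shapes}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Fix $(\mu,\bar\tau,\delta)$ and let $n$ vary. The uniform closure of the regular shared-cost welfare curves with threshold $\bar\tau$ is the set of continuous functions that vanish at zero and are linear on $[0,\bar\tau]$.
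\item Say that a curve has $m$ peaks if it alternately rises and falls strictly along some $2m+1$ increasing points, beginning with a rise. The greatest number of peaks among regular $n$-market shared-cost economies is less than $3n$ and, for large $n$, at least a positive constant times $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The set in (i) is closed and contains every such curve. Its Lipschitz members are dense in it, and Theorem \ref{thm:main}(i) approximates each of them after a change of units.

For (ii), a curve with $m$ peaks has $\lfloor2m/3\rfloor$ nonoverlapping blocks of three alternating steps. It is neither convex nor concave on any block. Proposition \ref{prop:pieces} gives $\lfloor2m/3\rfloor\leq2n-1$, so $m<3n$. Conversely, apply Theorem \ref{thm:main}(i) to a zigzag on $[\bar\tau,1]$ with $2m$ equal steps and slopes $\pm1$. Its peaks survive whenever $(1-\bar\tau)/(2m)\geq2C/n$.
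\end{proof}

Revealed preference implies that the best publication probability cannot rise with its cost. In the benchmark it is zero or drops once from one to zero. Under shared costs it can follow essentially any decreasing path.

\begin{corollary}
\label{cor:schedule}
Let $s:[0,1]\to(0,1)$ be continuous and strictly decreasing, and let $\epsilon_0>0$. There is an economy with finitely many markets, regular under both technologies, with the following property. For all $a\geq0$ and $c\in[0,1]$, every optimal shared-cost policy has $\alpha=0$ and $|\tau-s(c)|<\epsilon_0$. The separable optimum can be chosen to be no publication at all these costs, or full publication at all of them.
\end{corollary}

\begin{proof}
Take $\bar\tau=s(1)/2$ and any $\mu\in(0,\bar\tau)$. Let $f$ interpolate linearly between $f(0)=0$, $f(\bar\tau)=-1$, and $f(s(1))=2$. Continue it with derivative $s^{-1}$ on $[s(1),s(0)]$ and derivative $-1$ thereafter. For $c\in[0,1]$, the function $f(\tau)-c\tau$ has the unique maximizer $s(c)$. By compactness, its shortfall from the maximum is bounded away from zero on $\{(c,\tau):|\tau-s(c)|\geq\epsilon_0\}$.

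Apply Theorem \ref{thm:main}(i), with a change of units and $n$ large. All maximizers of $\Phi_{\sh}(\tau)-c\tau$ are then within $\epsilon_0$ of $s(c)$, and $A_F=\Phi_{\sh}(\bar\tau)/\bar\tau<0$ excludes an audit. We can arrange either $\Phi_{\sep}(1)<0$ or $\Phi_{\sep}(1)>1$, and Proposition \ref{prop:benchmark} gives the last claim.
\end{proof}

\subsection{Every policy pair occurs with two markets}

Intricate curves need many markets. The original two already allow every qualitative policy comparison.

\begin{theorem}
\label{thm:two}
Let $n=2$ and $a=c=0$. Choose one of the following for the shared technology:
\begin{enumerate}[label=(\alph*)]
\item no publication: $\alpha=0$ and $\tau=0$;
\item partial publication: $\alpha=0$ and $\tau_0<\tau<1$;
\item full publication: $\alpha=0$ and $\tau=1$;
\item a capability audit: $\alpha=1$.
\end{enumerate}
Choose (a) or (c) for the separable technology. For each of these eight pairs, there is a nonempty open set of economies, regular under both technologies and with $h_L>0$, in which every optimal policy under each technology is of the chosen kind.
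\end{theorem}

Appendix \ref{app:two} gives the examples. By Proposition \ref{prop:benchmark}, the separable list cannot be enlarged. Theorem 1 of \citet{kl2025} provides the pair with full publication under shared costs and none under separable costs. Our example of the opposite pair is one in which shared costs approximately double the return to reputation. A stronger incentive for productive imitation is thus neither necessary for their reversal, by Theorem \ref{thm:main}, nor sufficient to exclude the opposite one.

\section{Policy implications and limits}
\label{sec:limits}

Suppose an authority knows that demand is linear, investment costs are quadratic, setup costs are uniform, and imitation is productive. If responses are separable, it can ignore audits and compare two policies. If they are shared across many markets, this qualitative knowledge no longer locates the optimum. A trial at one publication rate need not indicate the sign of the gain at another rate above the imitation threshold, and successive small improvements can end at one of many local peaks. In our examples, the missing information is which markets the entrant bundles at each belief.

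The examples are special. Later markets have nearly equal sizes, later investments are small, and the early market is large. The social gain from imitation is small relative to its private cost, and the ratio $\gamma_L/\gamma_H$ is close to one in Theorem \ref{thm:main}. Although a change of units gives the welfare curve any absolute size, it remains small relative to total surplus. The results therefore rule out general shape restrictions and policy rankings. They do not show that intricate curves are common or quantitatively important.

The lower bound uses Assumption \ref{ass:entry}(b). We have not determined how complex the curve can be when the best portfolio of a given size changes with beliefs. All policy statements concern the publication and audit instruments of Section \ref{sec:model}.

\clearpage
\appendix
\numberwithin{lemma}{section}

\section{Construction of the welfare curves}
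\label{app:construction}

For a continuous function $\psi$ on $[0,1]$, a number $h$, and a threshold $t\in(\mu,1)$, define $w_t(\tau)=\mu\max\{1,\tau/t\}$ and
\begin{equation}
 \Psi[\psi,h,t](\tau)=(w_t-\mu)h+\delta\tau\bigl[(1-w_t)\psi(0)+w_t\psi(\mu/w_t)-\psi(\mu)\bigr].
 \label{eq:Psi}
\end{equation}
This is \eqref{eq:Phi} when $D$ is linear. It is unchanged when an affine function is added to $\psi$, and
\begin{equation}
 \bigl\|\Psi[\psi,h,t]-\Psi[\tilde\psi,\tilde h,t]\bigr\|\leq2\|\psi-\tilde\psi\|+|h-\tilde h|.
 \label{eq:stability}
\end{equation}

\subsection{Economies with weak responses}

A \emph{design} consists of numbers $0<r_H<r_L$, a set $J\subseteq\{1,\dots,n-1\}$ with no two consecutive elements, and beliefs $p_k\in[0,1]$ for $k\in J$. An index $k\in J$ marks a pair of markets $\{k,k+1\}$ that can form a bundle. Put
\[
 \phi_k(r)=\frac k{1+kr}-\frac{k-1}{1+(k-1)r}=\frac1{(1+(k-1)r)(1+kr)}
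\]
and
\[
 e_k(r)=\phi_k(r)-\phi_{k+1}(r)=\frac{2r}{(1+(k-1)r)(1+kr)(1+(k+1)r)}\in(0,1).
\]
Define the type differences
\[
 t_k=\phi_k(r_H)-\phi_k(r_L)>0,\qquad \sigma_k=e_k(r_H)-e_k(r_L)\in(-1,1).
\]
For $k\in J$, let $E_k=e_k(r_L)+p_k\sigma_k\in(0,1)$ and $N_k(p)=[\sigma_k(p-p_k)]_+$. Finally, set
\begin{gather}
 \bar\eta=\frac32\sum_{k=1}^nt_k^2,\qquad \bar\eta_{\sep}=\frac32nt_1^2,\nonumber\\
 Q(p)=-\bar\eta p^2+\sum_{k\in J}\Bigl[\frac{13}{16}E_kN_k(p)+\frac34N_k(p)^2\Bigr],\label{eq:Q}\\
 R=\frac{\sum_kt_k}{nt_1}=\frac{n(1+r_H)(1+r_L)}{(1+nr_H)(1+nr_L)}.\label{eq:R}
\end{gather}
The number $R$ will be the limiting ratio of the shared to the separable return to reputation. In the last fraction, the numerator minus the denominator is $(n-1)(1-nr_Hr_L)$. Hence $R=1$ exactly when $r_Hr_L=1/n$.

\begin{lemma}
\label{lem:limit}
Fix a design and numbers $h,\lambda>0$. Suppose $\bar\tau$ and $R\bar\tau$ lie in $(\mu,1)$. There is a sequence of $n$-market economies, regular under both technologies, with prior $\mu$, discount factor $\delta$, $\chi>4/3$, $h_L=h$, and shared-cost threshold $\bar\tau$, along which, uniformly in $\tau$,
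\begin{align*}
 w_{\sh}&\to w_{\bar\tau},&\Phi_{\sh}&\to\Psi[\lambda Q,h,\bar\tau],\\
 w_{\sep}&\to w_{R\bar\tau},&\Phi_{\sep}&\to\Psi[-\lambda\bar\eta_{\sep}p^2,h,R\bar\tau].
\end{align*}
If $J$ is empty, the shared economies satisfy the hypothesis of Proposition \ref{prop:benchmark} with $\eta>0$.
\end{lemma}

\begin{proof}
Let $u\downarrow0$ and write $\varepsilon=2u/9$. The design, including $n$, is fixed in this limit, and all error terms are uniform in $p$. Choose $\chi$ and $\gamma_\theta$ from \eqref{eq:normalization}, so that $d\to\infty$. Set $Z=c_0=1$ and $A_i=1+u\beta_i$, where
\[
 \beta_n=0,\qquad
 \beta_k-\beta_{k+1}=\begin{cases}E_k,&k\in J,\\3,&k\notin J.\end{cases}
\]
Market sizes are strictly decreasing.

\medskip\noindent\emph{Operating payoffs.}
Under shared costs, \eqref{eq:response} gives $x_{\theta i}(S)=u/(1+|S|r_\theta)+O(u^2)$. Substituting in \eqref{eq:payoffs},
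\begin{align*}
 B_{\theta k}&=\frac k9+\varepsilon\Bigl[\sum_{i\leq k}\beta_i-\frac k{1+kr_\theta}\Bigr]+O(\varepsilon^2),\\
 \omega_{\theta k}&=\frac{5k}{72}+\varepsilon\Bigl[\frac58\sum_{i\leq k}\beta_i+\frac k{1+kr_\theta}\Bigr]+O(\varepsilon^2),
\end{align*}
and $\ell_{\theta k}=5k/36+O(\varepsilon)$. Therefore
\begin{equation}
 \begin{aligned}
 a_k(p)&=\tfrac19+\varepsilon[\beta_k-\phi_k(r_L)-pt_k]+O(\varepsilon^2),\\
 o_k(p)&=\tfrac5{72}+\varepsilon[\tfrac58\beta_k+\phi_k(r_L)+pt_k]+O(\varepsilon^2),
 \end{aligned}
 \label{eq:expansion}
\end{equation}
where the remainders are affine in $p$. Under separable costs, $x_{\theta i}=u/(1+r_\theta)+O(u^2)$. The expansion of $\ell_{\theta k}$ is the same, and \eqref{eq:expansion} holds with $\phi_1,t_1$ in place of $\phi_k,t_k$. For small $u$, these expansions give parts (a) and (c) of Assumption \ref{ass:entry} under both technologies. Part (b) holds because $\chi>4/3$.

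\medskip\noindent\emph{Entry cutoffs.}
Consider shared costs. For $k\notin J$ with $k<n$, \eqref{eq:expansion} gives $a_k-a_{k+1}>2\varepsilon$ when $u$ is small. For $k\in J$,
\begin{equation}
 \begin{aligned}
 a_{k+1}-a_k&=\varepsilon\sigma_k(p-p_k)+O(\varepsilon^2),\\
 o_k-o_{k+1}&=\varepsilon\bigl[\tfrac{13}8E_k+\sigma_k(p-p_k)\bigr]+O(\varepsilon^2).
 \end{aligned}
 \label{eq:pair}
\end{equation}
In particular, $|a_{k+1}-a_k|<\varepsilon$. Call $k\in J$ bundled at $p$ if $a_k(p)<a_{k+1}(p)$. Form $\tilde a$ from $a$ by replacing both entries of each bundled pair with their mean. No entry moves by more than $\varepsilon/2$, so $\tilde a_1\geq\dots\geq\tilde a_n$.

We have $V_j-jz\leq\sum_{i\leq j}(\tilde a_i-z)$, with equality unless $j$ is bundled. If $z$ differs from every $\tilde a_i$, the right side is uniquely maximized at $j=|\{i:\tilde a_i>z\}|$. This $j$ is not bundled, since a bundled $j$ has $\tilde a_j=\tilde a_{j+1}$. It is therefore the entrant's choice, and $z_k=\tilde a_k$ for every $k$.

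\medskip\noindent\emph{Later surplus.}
Let $G_k=(a_{k+1}-a_k)_+$ for $k\in J$. Then $z_k=a_k+G_k/2$ and $z_{k+1}=a_{k+1}-G_k/2$. Equation \eqref{eq:LW} becomes the exact identity
\begin{equation}
 W_{\sh}=\sum_{k=1}^n\Bigl(o_ka_k-\frac{a_k^2}2\Bigr)
 +\sum_{k\in J}\Bigl[\frac{(o_k-o_{k+1})G_k}2+\frac{G_k^2}4\Bigr].
 \label{eq:exact}
\end{equation}
The first sum is a quadratic polynomial whose coefficient on $p^2$ is $-\varepsilon^2\bar\eta+O(\varepsilon^3)$. By \eqref{eq:pair}, $G_k=\varepsilon N_k+O(\varepsilon^2)$. Since $\sigma_k(p-p_k)N_k=N_k^2$, the $k$th term of the second sum is $\varepsilon^2[\frac{13}{16}E_kN_k+\frac34N_k^2]+O(\varepsilon^3)$. Under separable costs only the first sum appears. After subtracting affine functions, which may depend on $u$, we thus have uniform limits
\begin{equation}
 \varepsilon^{-2}W_{\sh}\to Q,\qquad \varepsilon^{-2}W_{\sep}\to-\bar\eta_{\sep}p^2.
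 \label{eq:Wlimit}
\end{equation}
If $J$ is empty, the $a_k$ are strictly decreasing in $k$ and \eqref{eq:exact} is strictly concave. This proves the last claim of the lemma.

\medskip\noindent\emph{The return to reputation.}
By Lemma \ref{lem:cutoffs}, the differences $z_k(0)-z_k(p)$ are nonnegative and sum to $pT_n$. Each increment of $\ell_{\theta k}$ is $5/36+O(\varepsilon)$. For both types and both technologies, it follows that
\begin{equation}
 \Lambda_\theta(0)-\Lambda_\theta(p)=\tfrac5{36}\,pT_n\,(1+O(\varepsilon)).
 \label{eq:Dlimit}
\end{equation}
Here $T_n/\varepsilon$ tends to $\sum_kt_k$ under shared costs and to $nt_1$ under separable costs.

\medskip\noindent\emph{The early market.}
Choose
\[
 \kappa=\delta\bar\tau D_{\sh}(1),\qquad
 y=\sqrt{6(\kappa+\varepsilon^2h/\lambda)},\qquad
 A_P=\frac94\Bigl[\frac{(d+\gamma_L)y}2-\frac\kappa y\Bigr].
\]
By \eqref{eq:early}, $g_L=-\kappa$ and $h_L=\varepsilon^2h/\lambda$. Since $y\to0$, eventually $y<c_0$. Since $\kappa/y\leq y/6$ and $d\to\infty$, eventually $y<A_P$.

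The shared threshold is exactly $\bar\tau$. By \eqref{eq:Dlimit}, the separable threshold tends to $R\bar\tau$, and $D(\mu)/D(1)\to\mu$ under both technologies. Both limiting thresholds lie in $(\mu,1)$, so $\delta D(\mu)<\kappa<\delta D(1)$ for small $u$. Furthermore,
\[
 \frac{g_H}\kappa=\frac{(\gamma_L-\gamma_H)y^2}{2\kappa}-1\geq3d(r_L-r_H)-1\to\infty,
\]
whereas $[\Lambda_H(0)-\Lambda_H(1)]/\kappa$ is bounded by \eqref{eq:Dlimit}. Assumption \ref{ass:reputation} therefore holds under both technologies.

\medskip\noindent\emph{The welfare curves.}
Lemma \ref{lem:equilibrium} and \eqref{eq:Dlimit} give $\mu/w=\min\{1,\tau_0/\tau\}(1+O(\varepsilon))$ uniformly in $\tau$, where $\tau_0$ is the technology's own threshold. This yields the limits of $w$. Now change units so that payoffs are multiplied by $\lambda/\varepsilon^2$, making $h_L=h$. The affine functions subtracted in \eqref{eq:Wlimit} cancel exactly in \eqref{eq:Phi}, for every $u$. The limits of $\Phi_{\sh}$ and $\Phi_{\sep}$ follow.
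\end{proof}

\subsection{Placing the kinks}

\begin{lemma}
\label{lem:kinks}
There are absolute constants $C_0$ and $n_1$ with the following property. For every $n\geq n_1$ and $\psi\in C^2[0,1]$ with $\|\psi''\|\leq1$, there are a design with $r_Hr_L=1/n$ and an affine function $l$ such that
\[
 \Bigl\|\frac Q{\bar\eta}-\psi-l\Bigr\|\leq\frac{C_0}{n^2},\qquad
 \frac{\bar\eta_{\sep}}{\bar\eta}\leq\frac{C_0}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
In this proof, $X\asymp Y$ means that $X/Y$ lies between positive absolute constants for all large $n$. Constants in $O(\cdot)$ are also absolute. Let $J$ be the set of even integers in $[n/2,n-1]$, so $|J|\asymp n$. For $0<\Delta\leq1/(2\sqrt n)$, define $r_H$ and $r_L$ by $r_Hr_L=1/n$ and $r_L-r_H=\Delta$. Both lie in $[1/(2\sqrt n),3/(2\sqrt n)]$. For $r$ in that interval and $1\leq k\leq n$,
\[
 -\phi_k'(r)=\phi_k(r)\Bigl[\frac{k-1}{1+(k-1)r}+\frac k{1+kr}\Bigr]\asymp\frac k{(1+k/\sqrt n)^3}.
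\]
Thus $t_k\asymp\Delta k$ for $k\leq\sqrt n$, and $t_k\asymp\Delta n^{3/2}/k^2$ for $k>\sqrt n$. Summing squares gives
\begin{equation}
 \bar\eta\asymp\Delta^2n^{3/2},\qquad \bar\eta_{\sep}\asymp\Delta^2n.
 \label{eq:orders}
\end{equation}
This proves the second inequality for every admissible $\Delta$.

For $k\in J$ and large $n$, we have $e_k(r)\asymp n^{-2}$ and
\[
 -\frac{re_k'(r)}{e_k(r)}=\sum_{j=k-1}^{k+1}\frac{jr}{1+jr}-1\in[1,2].
\]
Hence $\sigma_k>0$ and $\sigma_k\asymp\Delta n^{-3/2}$. Define the weights
\[
 \pi_k=\frac{13\,\sigma_ke_k(r_L)}{16\,\bar\eta}\asymp\frac1{\Delta n^5},\qquad k\in J.
\]
They depend continuously on $\Delta$ and do not depend on the beliefs $p_k$. Substituting $E_k=e_k(r_L)+p_k\sigma_k$ in \eqref{eq:Q} shows that, for any choice of these beliefs,
\begin{equation}
 \Bigl|\frac{Q(p)}{\bar\eta}+p^2-\sum_{k\in J}\pi_k(p-p_k)_+\Bigr|
 \leq\frac2{\bar\eta}\sum_{k\in J}\sigma_k^2=O(n^{-7/2}).
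 \label{eq:kinkform}
\end{equation}

Let $\nu=\psi''+2$, so $1\leq\nu\leq3$. Taylor's formula gives
\begin{equation}
 \psi(p)=\psi(0)+\psi'(0)p-p^2+\int_0^1(p-s)_+\nu(s)\,\dd s.
 \label{eq:taylor}
\end{equation}
The total weight satisfies $\sum_k\pi_k\asymp1/(\Delta n^4)$. It tends to infinity as $\Delta\downarrow0$, and it is below one at $\Delta=1/(2\sqrt n)$ when $n$ is large. By continuity, we can fix $\Delta$ so that $\sum_k\pi_k=\int_0^1\nu$. Then $\Delta\asymp n^{-4}$ and $\pi_k\asymp1/n$.

Partition $[0,1]$ into consecutive intervals $I_k$, $k\in J$, with $\int_{I_k}\nu=\pi_k$. Since $\nu\geq1$, the length of $I_k$ is at most $\pi_k$. Set $p_k=\pi_k^{-1}\int_{I_k}s\nu(s)\,\dd s$. If $p$ is not interior to $I_k$, then $(p-s)_+$ is affine in $s$ on $I_k$, and
\[
 \int_{I_k}(p-s)_+\nu(s)\,\dd s=\pi_k(p-p_k)_+.
\]
At most one interval has $p$ in its interior. On that interval the two sides differ by at most $\pi_k^2=O(n^{-2})$. Combining this with \eqref{eq:kinkform} and \eqref{eq:taylor} proves the first inequality, with $l(p)=-\psi(0)-\psi'(0)p$.
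\end{proof}

\subsection{From a target curve to an economy}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Constants now depend only on $(\mu,\bar\tau,\delta)$. Extend $f$ by its endpoint values outside $[0,1]$. Convolve it with a fixed smooth probability kernel rescaled to $[-1/n,1/n]$. The result $f_n$ satisfies $|f_n-f|\leq1/n$, $|f_n|\leq1$, $|f_n'|\leq1$, and $|f_n''|=O(n)$ on $\mathbb R$.

Fix a smooth function $\zeta$ equal to zero on $[0,\mu]$ and to one on $[\bar\tau,1]$. For $h_0\in\{0,n\}$, define $\psi=0$ on $[0,\mu]$ and
\[
 \psi(p)=\frac{\zeta(p)\,p^2}{\delta\mu\bar\tau}\Bigl[f_n\Bigl(\frac{\bar\tau}p\Bigr)-\mu h_0\Bigl(\frac1p-1\Bigr)\Bigr],\qquad p\geq\mu.
\]
This function is smooth, with $\|\psi''\|\leq M:=C_1n$ for a constant $C_1$.

For $\tau\geq\bar\tau$, put $p=\bar\tau/\tau\in[\bar\tau,1]$. Since $\psi(0)=\psi(\mu)=0$ and $w_{\bar\tau}=\mu/p$,
\[
 \Psi[\psi,h_0,\bar\tau](\tau)=\mu h_0\Bigl(\frac1p-1\Bigr)+\frac{\delta\mu\bar\tau}{p^2}\psi(p)=f_n(\tau).
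\]
For $\tau\leq\bar\tau$, its value is $\delta\tau\mu\psi(1)=\tau f_n(\bar\tau)/\bar\tau$. Because $f$ is linear there, we conclude that $\|\Psi[\psi,h_0,\bar\tau]-f\|\leq1/n$.

Apply Lemma \ref{lem:kinks} to $\psi/M$ and put $\lambda=M/\bar\eta$. The design has $R=1$ and $0<\lambda\bar\eta_{\sep}\leq C_0C_1\sqrt n$. Up to an affine function, $\lambda Q$ is within $C_0C_1/n$ of $\psi$. For any $h>0$ with $|h-h_0|\leq1/n$, inequality \eqref{eq:stability} gives
\[
 \|\Psi[\lambda Q,h,\bar\tau]-f\|\leq\frac{2+2C_0C_1}n.
\]
Now use the economies of Lemma \ref{lem:limit}. Since $R=1$, the functions $w_{\sh}$ and $w_{\sep}$ have the same limit, so $\|\rho_{\sh}-\rho_{\sep}\|\to0$. Also,
\[
 \Phi_{\sep}(1)\to\mu\Bigl[\frac{1-\bar\tau}{\bar\tau}h-\delta\lambda\bar\eta_{\sep}(\bar\tau-\mu)\Bigr].
\]
If $h_0=0$, choose $h>0$ small enough that this limit is negative. This is possible because the design and $\lambda$ do not depend on $h$. If $h_0=n$, choose $h=n$. The first term is then of order $n$ and the second is $O(\sqrt n)$, so the limit exceeds $\mu(1-\bar\tau)n/(2\bar\tau)$ for large $n$.

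With $C$ and $n_0$ large enough, an economy sufficiently far along the sequence has all the stated properties. The inequalities are strict, so they persist nearby by the continuity noted in Section \ref{sec:reputation}.
\end{proof}

\section{The two-market examples}
\label{app:two}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Take $n=2$ and $\delta=1$. For fixed $b>0$, let $r_H=b\xi$, $r_L=(b+1)\xi$, and $\lambda=\xi^{-2}$. Near $r=0$, up to terms of order $r^2$, we have $\phi_1=1-r$, $\phi_2=1-3r$, and $e_1=2r$. As $\xi\downarrow0$, therefore,
\[
 \frac{t_1}\xi\to1,\quad\frac{t_2}\xi\to3,\quad\frac{\sigma_1}\xi\to-2,\quad
 \lambda\bar\eta\to15,\quad\lambda\bar\eta_{\sep}\to3,\quad R\to2.
\]
Each example below has $\mu<\bar\tau<1/2$, so Lemma \ref{lem:limit} applies for small $\xi$. We verify strict inequalities in the limit. They hold in an actual economy once we choose $\xi$ small and then $u$ small, and they persist in an open neighborhood of that economy.

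\medskip\noindent\emph{Full or no publication under both technologies.}
Take $J=\varnothing$ and $b=1$. Proposition \ref{prop:benchmark} applies with $\eta>0$ under both technologies, also in a neighborhood. Each optimum is thus determined by the sign of $\Phi(1)$. The limits are
\[
 \frac{\Phi_{\sh}(1)}\mu\to\frac{1-\bar\tau}{\bar\tau}h-15(\bar\tau-\mu),\qquad
 \frac{\Phi_{\sep}(1)}\mu\to\frac{1-2\bar\tau}{2\bar\tau}h-3(2\bar\tau-\mu).
\]
The following values give all four sign patterns.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccc|cc|cc}
$\mu$&$\bar\tau$&$h$&$\Phi_{\sh}(1)/\mu$&$\Phi_{\sep}(1)/\mu$&Shared&Separable\\\hline
$1/6$&$1/4$&$1/4$&$-1/2$&$-3/4$&none&none\\
$1/6$&$1/4$&$1/2$&$1/4$&$-1/2$&full&none\\
$1/6$&$1/4$&$3/2$&$13/4$&$1/2$&full&full\\
$1/100$&$1/10$&$29/200$&$-9/200$&$1/100$&none&full
\end{tabular}
\end{center}

\medskip\noindent\emph{Partial publication or an audit under shared costs.}
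Take $\mu=1/6$, $\bar\tau=1/4$, and $h\in\{1/2,3/2\}$. The separable limit does not depend on $J$ or $b$. As in the table, the first value of $h$ gives no publication under separable costs and the second gives full publication.

Now let $J=\{1\}$ and $p_1=1/4$, and put $K=\frac{13}4(b+\frac34)$. Since $E_1/\xi\to2(b+\frac34)$ and $N_1(p)/\xi\to2(\frac14-p)_+$, we have, uniformly in $p$,
\[
 \lambda Q(p)\to-15p^2+K(\tfrac14-p)_++3(\tfrac14-p)_+^2.
\]
Up to an affine function, this limit equals $-12p^2+K(p-\frac14)_+-3(p-\frac14)_+^2$. Substitute it in \eqref{eq:Psi}, with $w_{\bar\tau}=4\mu\tau$. On $[1/4,1]$, the function $\Phi_{\sh}/\mu$ tends uniformly to
\[
 F(\tau)=h(4\tau-1)-3+2\tau+K\tau(1-\tau)-\tfrac34(1-\tau)^2.
\]
On $[0,1/4]$ the curve is linear, and $A_F/\mu\to4F(1/4)$. Any $K>39/16$ can be obtained by choosing $b>0$.

For $K=15$,
\[
 F(\tfrac14)=-\tfrac7{64},\qquad F(\tfrac34)=2h+\tfrac{81}{64},\qquad F(1)=3h-1.
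\]
The audit and every $\tau\in(0,\tau_0]$ are worse than no disclosure. For both values of $h$, we have $F(3/4)>\max\{0,F(1)\}$. Every optimum therefore has $\alpha=0$ and $\tau_0<\tau<1$.

For $K=40$, we have $4F(1/4)=293/16>18$, whereas $F(\tau)\leq3h-1+K/4\leq27/2$ on $[1/4,1]$. The linear segment obeys the same bound. The audit is thus strictly better than every publication probability, and every optimum has $\alpha=1$.
\end{proof}

\end{document}
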